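\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}

\begin{document}
\title[Decomposable models and balanced staged trees]{A short proof of the staged tree characterization of discrete decomposable models}
\author{Claude}
\date{Autonomous unpublished manuscript}

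\begin{abstract}
Every discrete DAG model can be represented by a staged tree.
Duarte and Solus showed that this tree is balanced exactly when the model is decomposable, that is, when the DAG is perfect.
Their proof matches the monomials on the two sides of each balance equation.
We give a short, self-contained proof in which these equations are never expanded.
For a perfect DAG, summing out one variable at a time splits both sides into the same four factors.
For any other DAG, a single substitution of zeros and ones violates one of the equations.
\end{abstract}

\maketitle

%------------------------------------------------------------
\section{Introduction}
\label{sec: introduction}
A directed acyclic graph (DAG) on $[p]:=\{1,\ldots,p\}$ determines a statistical model for random variables $X_1,\ldots,X_p$, in which each variable is drawn conditionally on its parents.
If the parents of every node are pairwise adjacent, the DAG is \emph{perfect} and its model is \emph{decomposable}.
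Discrete decomposable models can be recognized in many ways.
They are the models of chordal undirected graphs \cite{L96}, they are the DAG models that form linear exponential families \cite{GHKM01}, and their toric ideals have quadratic Gr\"obner bases coming from separation statements \cite{GMS06}.
Duarte and Solus \cite[Theorem 3.1]{DS23} added a criterion in terms of the \emph{staged trees} of Smith and Anderson \cite{SA08}: a DAG is perfect if and only if its staged tree is \emph{balanced} in the sense of Duarte and G\"orgen \cite{DG20}.
This theorem has since been used in the study of exponential families \cite{GLM22}, toric Bayesian networks \cite{N22} and context-specific models \cite{ADV22}.

The only direct proof that we know of is the original one.
It translates the balance equations into the existence of bijections between pairs of outcomes, constructs an involution, and verifies the involution through a study of ancestors and shortest directed paths.
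One can also approach the theorem through the description of balanced trees by toric ideals in \cite{DG20}, but this moves the work into that result and the characterizations above.

In this paper we prove the theorem, stated below as Theorem~\ref{thm: main}, from the definitions alone.
The proof needs no bijections, no ideals and no paths in the DAG.
One direction is a short induction on the recursion that defines the polynomials in the balance equations.
The idea behind it is classical: variable elimination along a perfect ordering creates no new edges (see \cite{R70} and \cite[Chapter 9]{KF09}).
Our observation is that, when the elimination is run on formal edge labels, each of its steps proves that one level of the tree is balanced.
For the other direction we test the same kind of pair of vertices as Duarte and Solus, but replace their comparison of monomials with an evaluation at one point.
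A related device, taking a constant term in a balance equation, appears in \cite[proof of Proposition 3]{GLM22}.

%------------------------------------------------------------
\section{DAG Models and their staged trees}
\label{sec: staged trees}
Let $X_k$ have state space $\{0,\ldots,d_k-1\}$ with $d_k\geq 2$.
We write $\RR$ for the joint state space.
For $S\subseteq[p]$, we write $\RR_S$ for the state space of $(X_k:k\in S)$ and $x_S$ for the restriction of $x\in\RR$ to $S$.

Let $\GG$ be a DAG on $[p]$.
The set of parents of $k$ is $\pa(k)$, and its \emph{family} is $\fa(k):=\pa(k)\cup\{k\}$.
A \emph{clique} is any set of pairwise adjacent nodes, possibly empty and not necessarily maximal.
The DAG $\GG$ is \emph{perfect} if every $\pa(k)$ is a clique.
A \emph{linear extension} of $\GG$ is an ordering $\pi$ of $[p]$ in which parents precede their children.
Given $\GG$ and $\pi$, we rename the nodes so that $\pi=12\cdots p$.
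Then the neighbors of $k$ in $[k]$ are its parents, so
\begin{equation}
\label{eqn: clique}
\text{a clique with largest element $k$ is contained in $\fa(k)$.}
\end{equation}

The \emph{DAG model} $\MM(\GG)$ consists of the positive distributions $f$ on $\RR$ with $f(x)=\prod_{k}f(x_k\mid x_{\pa(k)})$.
By the chain rule, this says that each $f(x_k\mid x_1\cdots x_{k-1})$ depends only on $x_{\fa(k)}$.
As in \cite{DS23}, we call $\MM(\GG)$ \emph{decomposable} when $\GG$ is perfect.
Corollary~\ref{cor: log-linear} shows that the other usual meanings of this word agree with this one.

\begin{definition}
A \emph{staged tree} is a rooted tree with labeled edges, directed away from the root, such that
\begin{enumerate}
\item the edges leaving any one vertex have distinct labels, and
\item the sets of labels leaving any two vertices are equal or disjoint.
\end{enumerate}
Vertices with the same set of outgoing labels are in the same \emph{stage}.
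\end{definition}

\subsection{The staged tree of a DAG}
The staged tree $\TT_\GG^\pi$ has levels $0,\ldots,p$.
Its vertices in level $k$ are the words $x_1\cdots x_k\in\RR_{[k]}$, with the empty word as the root.
Its label set $\LL$ contains one indeterminate for each pair $(k,x_{\fa(k)})$.
We denote this indeterminate by $q_k(x)$, and it labels the edge
\[
x_1\cdots x_{k-1}\longrightarrow x_1\cdots x_{k-1}x_k.
\]
Thus $q_k(x)$ is a formal symbol for $f(x_k\mid x_{\pa(k)})$.
Two non-leaf vertices $v,w$ are in the same stage exactly when they lie in a common level $j-1$ and $v_{\pa(j)}=w_{\pa(j)}$.
In that case the edges $v\to vs$ and $w\to ws$ have the same label for each state $s$ of $X_j$.

\begin{remark}
The assumption $d_k\geq2$ is implicit in \cite{DS23}, and the theorem needs it.
If $X_1$ were constant, no two non-leaf vertices in the tree of $1\to3\leftarrow2$ would share a stage, so this imperfect DAG would have a balanced tree.
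\end{remark}

%------------------------------------------------------------
\section{Balanced Trees}
\label{sec: balanced}
The \emph{interpolating polynomial} $t(v)$ of a vertex $v$ is the sum, over all paths from $v$ to a leaf, of the product of the labels on the path.
It lies in the polynomial ring $\R[\LL]$, where no sum-to-one relations are imposed.
We collect the interpolating polynomials in level $j$ of $\TT_\GG^\pi$ into the function $t_j:\RR\to\R[\LL]$ given by $t_j(x):=t(x_1\cdots x_j)$.
Grouping paths by their first edge gives
\begin{equation}
\label{eqn: recursion}
t_p=1,\qquad t_{j-1}=\sum_{x_j}q_j\,t_j\quad\text{for } j\in[p].
\end{equation}
For the tree $\TT_\GG^\pi$, the definition of balance \cite[Definition 3.1]{DS23} reads as follows.

\begin{definition}
The tree $\TT_\GG^\pi$ is \emph{balanced} if
\begin{equation}
\label{eqn: balanced}
t(vs)\,t(wr)=t(ws)\,t(vr)\quad\text{in }\R[\LL]
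\end{equation}
for all $j\in[p]$, all $v,w\in\RR_{[j-1]}$ in the same stage, and all states $s\neq r$ of $X_j$.
\end{definition}

\begin{example}
Take binary variables and a DAG in which $1$ and $2$ are not adjacent.
The vertices $0$ and $1$ share a stage, and for this pair \eqref{eqn: balanced} says that the $2\times2$ matrix $(t(x_1x_2))$ is singular.
For the perfect DAG with edges $1\to3$ and $2\to4$ we have $t(x_1x_2)=\big(\sum_{x_3}q_3\big)\big(\sum_{x_4}q_4\big)$.
This is a function of $x_1$ times a function of $x_2$, so the matrix is singular.
For $1\to3\leftarrow2$, the four entries are linear forms in disjoint sets of labels, so the matrix can be specialized to the identity.
\end{example}

These two computations are the pattern for the general proof.

\begin{theorem}[Duarte and Solus {\cite[Theorem 3.1]{DS23}}]
\label{thm: main}
For any DAG $\GG$ on $[p]$ and any linear extension $\pi$ of $\GG$, the following statements are equivalent:
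\begin{enumerate}
\item the model $\MM(\GG)$ is decomposable,
\item $\GG$ is perfect, and
\item $\TT_\GG^\pi$ is balanced.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm: main}}
We first factor the interpolating polynomials.

\begin{lemma}
\label{lem: split}
If $\GG$ is perfect and $j\in[p]$, then $t_j=ab$ for functions $a,b:\RR\to\R[\LL]$ such that $a$ depends only on $x_{\fa(j)}$ and $b$ depends only on $x_{[j-1]}$.
\end{lemma}

\begin{proof}
Call a function a \emph{clique product on $[j]$} if it is a product of factors, each of which depends only on $x_C$ for some clique $C\subseteq[j]$.
We show by downward induction that $t_j$ is a clique product on $[j]$, and we find $a$ and $b$ along the way.
The induction starts with $t_p=1$.

Suppose that $t_j$ is a clique product on $[j]$.
Let $a$ be the product of the factors whose clique contains $j$, and let $b$ be the product of the rest.
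By \eqref{eqn: clique}, $a$ depends only on $x_{\fa(j)}$, while $b$ is a clique product on $[j-1]$.
This is the required factorization of $t_j$.
Since $b$ does not involve $x_j$, the recursion \eqref{eqn: recursion} gives
\begin{equation}
\label{eqn: eliminate}
t_{j-1}=b\cdot\sum_{x_j}q_j\,a.
\end{equation}
The sum depends only on $x_{\pa(j)}$, and $\pa(j)$ is a clique because $\GG$ is perfect.
Hence $t_{j-1}$ is a clique product on $[j-1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
The equivalence $(1)\Leftrightarrow(2)$ holds by definition (for the other definitions of decomposability, see Corollary~\ref{cor: log-linear}).

$(2)\Rightarrow(3)$:
Let $v,w\in\RR_{[j-1]}$ be in the same stage, and write $t_j=ab$ as in Lemma~\ref{lem: split}.
Since $v$ and $w$ agree on $\pa(j)$, we have $a(vs)=a(ws)=:a_s$ for every state $s$ of $X_j$.
So both sides of \eqref{eqn: balanced} equal $a_s\,a_r\,b(v)\,b(w)$.

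$(3)\Rightarrow(2)$:
Suppose that some node $l$ has nonadjacent parents $i<j$.
Substitute $0$ for each label $q_l(x)$ with $x_i\neq x_j$, and $1$ for every other label in $\LL$.
This is well defined because $i,j\in\fa(l)$.
As $l>j$, each of the $N:=d_{j+1}\cdots d_p$ paths from $x_1\cdots x_j$ to a leaf carries a label $q_l(x)$.
Therefore
\[
t(x_1\cdots x_j)\longmapsto
\begin{cases}
N&\text{if }x_i=x_j,\\
0&\text{if }x_i\neq x_j.
\end{cases}
\]
Let $v=0\cdots0\in\RR_{[j-1]}$, and obtain $w$ from $v$ by changing its $i$th entry to $1$.
These vertices are in the same stage because $i\notin\pa(j)$.
But $t(v0)\,t(w1)\mapsto N^2$ and $t(w0)\,t(v1)\mapsto0$, so \eqref{eqn: balanced} fails.
\end{proof}

%------------------------------------------------------------
\section{Consequences for log-linear models}
\label{sec: log-linear}
Decomposability is often defined as a property of the set $\MM(\GG)$: one asks that it be the model of some chordal graph, or of some perfect DAG.
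That these definitions agree with the one above is classical; see \cite[Proposition 3.28]{L96}, which Duarte and Solus cite for $(1)\Leftrightarrow(2)$, and \cite{GHKM01}.
In this section we recover this fact from the two arguments just given.
Thus Theorem~\ref{thm: main} needs no outside result under any of these definitions.

For an undirected graph $\HH$ on $[p]$, let $\MM(\HH)$ be the set of distributions of the form $\prod_C\phi_C(x_C)$, where $C$ runs over the nonempty cliques of $\HH$ and each $\phi_C$ is positive.
A model is \emph{log-linear} if it consists of all positive distributions $f$ such that $\log f$ lies in a fixed linear subspace of $\R^{\RR}$ containing the constants.
Taking logarithms shows that every $\MM(\HH)$ is log-linear.
We write $\tilde\GG$ for the undirected graph underlying $\GG$.

\begin{corollary}
\label{cor: log-linear}
For a DAG $\GG$, the following statements are equivalent:
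\begin{enumerate}
\item $\GG$ is perfect,
\item $\MM(\GG)=\MM(\tilde\GG)$,
\item $\MM(\GG)=\MM(\HH)$ for some chordal graph $\HH$,
\item $\MM(\GG)=\MM(\GG')$ for some perfect DAG $\GG'$, and
\item $\MM(\GG)$ is log-linear.
\end{enumerate}
\end{corollary}

\begin{proof}
$(1)\Rightarrow(2)$:
Every family is a clique, so $\MM(\GG)\subseteq\MM(\tilde\GG)$.
Conversely, let $f\in\MM(\tilde\GG)$.
By \eqref{eqn: clique}, we can give the labels positive values so that $f=q_1\cdots q_p$.
Then $f(x_1\cdots x_j)=q_1\cdots q_j\,t_j$, and Lemma~\ref{lem: split} and \eqref{eqn: eliminate} give
\[
f(x_j\mid x_1\cdots x_{j-1})=\frac{q_j\,t_j}{t_{j-1}}=\frac{q_j\,a}{\sum_{x_j}q_j\,a}.
\]
This depends only on $x_{\fa(j)}$, so $f\in\MM(\GG)$.

If $\GG$ is perfect then $\tilde\GG$ is chordal, since on any cycle the two neighbors of the largest node are parents of it, and hence adjacent.
So $(1)$ also implies $(3)$, and it trivially implies $(4)$.
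Each of $(2)$, $(3)$ and $(4)$ makes $\MM(\GG)$ the model of an undirected graph, and so implies $(5)$.
For $(4)$, this uses the implication $(1)\Rightarrow(2)$ for $\GG'$.

$(5)\Rightarrow(1)$:
Suppose that $\GG$ is not perfect, and take $i,j,l,v,w$ as in the proof of Theorem~\ref{thm: main}.
Fix a positive nonuniform distribution $u$ on the states of $X_l$.
Define $f\in\MM(\GG)$ by making every conditional distribution uniform, except that $f(x_l\mid x_{\pa(l)})=u(x_l)$ when $x_i=x_j$.
A log-linear model containing $f$ also contains the distribution $g$ proportional to $f^2$.
Up to a common constant, the marginal $g(x_1\cdots x_j)$ equals $\alpha:=\sum_su(s)^2$ if $x_i=x_j$, and $\beta:=1/d_l$ otherwise.
Hence the conditional distributions of $X_j$ under $g$ satisfy
\[
\frac{g(0\mid v)}{g(1\mid v)}=\frac{\alpha}{\beta}
\qquad\text{and}\qquad
\frac{g(0\mid w)}{g(1\mid w)}=\frac{\beta}{\alpha}.
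\]
These ratios differ because $\alpha-\beta=\sum_s(u(s)-1/d_l)^2>0$.
Since $v$ and $w$ agree on $\pa(j)$, we get $g\notin\MM(\GG)$.
Thus $\MM(\GG)$ is not log-linear.
\end{proof}

%------------------------------------------------------------
\section{Future Directions}
\label{sec: future}
Duarte and Solus ask whether treewidth, and the bounds it gives on the cost of inference, extend to balanced staged trees \cite[Section 5]{DS23}.
For a perfect DAG, the proof of Lemma~\ref{lem: split} links the two notions directly.
The factor $a$ that certifies balance is also the table that variable elimination multiplies by $q_j$ and sums in \eqref{eqn: eliminate}.
It involves at most $\max_k|\fa(k)|$ variables, which is one more than the treewidth of $\tilde\GG$.
In any balanced tree, the matrix of interpolating polynomials of the children of a stage has rank one, so a similar splitting exists stage by stage.
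We do not know whether these splittings can be organized into an efficient inference algorithm.
The decomposable context-specific models of \cite{ADV22} would be a natural first case to study.

%------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{ADV22}
Y.~Alexandr, E.~Duarte, and J.~Vill.
\emph{Decomposable context-specific models.}
arXiv:2210.11521 (2022).

\bibitem{DG20}
E.~Duarte and C.~G\"orgen.
\emph{Equations defining probability tree models.}
Journal of Symbolic Computation 99 (2020): 127--146.

\bibitem{DS23}
E.~Duarte and L.~Solus.
\emph{A new characterization of discrete decomposable graphical models.}
Proceedings of the American Mathematical Society 151 (2023).
Numbering follows arXiv:2105.05907.

\bibitem{GHKM01}
D.~Geiger, D.~Heckerman, H.~King, and C.~Meek.
\emph{Stratified exponential families: graphical models and model selection.}
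Annals of Statistics 29.2 (2001): 505--529.

\bibitem{GMS06}
D.~Geiger, C.~Meek, and B.~Sturmfels.
\emph{On the toric algebra of graphical models.}
Annals of Statistics 34.3 (2006): 1463--1492.

\bibitem{GLM22}
C.~G\"orgen, M.~Leonelli, and O.~Marigliano.
\emph{The curved exponential family of a staged tree.}
Electronic Journal of Statistics 16 (2022). arXiv:2010.15515.

\bibitem{KF09}
D.~Koller and N.~Friedman.
\emph{Probabilistic Graphical Models: Principles and Techniques.}
MIT Press, 2009.

\bibitem{L96}
S.~L.~Lauritzen.
\emph{Graphical Models.}
Oxford University Press, 1996.

\bibitem{N22}
L.~Nicklasson.
\emph{Toric and non-toric Bayesian networks.}
arXiv:2208.06294 (2022).

\bibitem{R70}
D.~J.~Rose.
\emph{Triangulated graphs and the elimination process.}
Journal of Mathematical Analysis and Applications 32 (1970): 597--609.

\bibitem{SA08}
J.~Q.~Smith and P.~E.~Anderson.
\emph{Conditional independence and chain event graphs.}
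Artificial Intelligence 172.1 (2008): 42--68.

\end{thebibliography}
\end{document}
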